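\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}_{r_a}}
\newcommand{\OW}{\mathcal{O}_{\mathcal{W}}}
\newcommand{\ER}{\mathcal{ER}}

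\title{A Short Stability Proof for Hybrid Feedback Avoidance of Planar Non-Convex Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stability theorem of Sawant, Polushin and Tayebi for hybrid feedback navigation among planar non-convex obstacles. The controller and its parameter ranges are unchanged. As in the original theorem, the eroded free space is assumed to be connected, to come close enough to the target, and to satisfy an exterior ball condition. We show that the modified free workspace is forward invariant, that every solution has finitely many jumps, and that the target is stable and attractive from all initial conditions in the \textit{move-to-target} mode. The central step is one inequality, obtained from Pythagoras' theorem, for locations whose straight path to the target is blocked. It gives both the progress made at each obstacle and a location at which boundary following must stop. Apart from elementary calculus and topology, the proof uses only the Jordan curve theorem.
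\end{abstract}

\section{Introduction}
Steering a robot to a target by feedback, without collisions, is a basic task in robotics. Artificial potential fields \cite{khatib} can trap the robot at local minima. Navigation functions \cite{koditschek} remove these minima, but the topology of a cluttered workspace generally prevents a continuous time-invariant feedback from achieving convergence from every initial location. Hybrid feedback escapes this obstruction. In \cite{berkane}, the authors used it to obtain global asymptotic stability among sufficiently separated ellipsoids. Separated convex obstacles were treated in \cite{convex} for the plane and in \cite{ndim} for arbitrary dimensions.

In \cite{source}, Sawant, Polushin and Tayebi addressed planar obstacles that may be non-convex and close to one another. They reshape the obstacles by a morphological closing, and alternate between moving straight to the target and following a reshaped obstacle. Their main result, \cite[Theorem 1]{source}, establishes safety, convergence and finiteness of the number of jumps. Its proof, the only one known to us, draws on ten lemmas. The longest step is \cite[Lemma 7]{source}, which locates a region where the robot can leave an obstacle. It uses conic hulls, four cases for a distance estimate, and two more cases for a line-of-sight property.

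The overall strategy comes from the bug algorithms. In \cite{lumelsky}, the authors proved convergence by comparing successive hit points and leave points on closed boundary curves, and their first algorithm leaves each obstacle at a point closest to the target. Leaving conditions based on range data and guaranteed progress were developed in \cite{distbug} and \cite{tangentbug}.

In the present work, we give a simpler proof of \cite[Theorem 1]{source} that uses none of the lemmas of \cite{source}. We keep three things from that paper: the descent of the hit points, the choice of the exit location, and the idea of using a right triangle, which appears there for a tangent line of sight. Our contributions are the following:
\begin{enumerate}
\item \textit{One inequality in place of the case analysis:} Lemma \ref{lem:blocked} bounds from below the distance from the target to any blocked location. Applied at the hit point, it gives the required progress. Its contrapositive, applied near the exit location, gives the line of sight.
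\item \textit{No calculus of sets with positive reach:} the regularity of the reshaped obstacles is read off from one two-sided bound on the distance function. This replaces \cite[Lemmas 1--4]{source}.
\item \textit{Direct treatment of the solutions:} neither the hybrid basic conditions nor a viability theorem is needed, and solutions that keep flowing where the flow and jump sets overlap are covered. We also prove that the level set followed by the robot is a single closed curve, which is used implicitly in \cite[Lemma 10]{source}.
\end{enumerate}

Section \ref{sec:prelim} fixes the notation and Section \ref{sec:problem} states the assumptions. Section \ref{sec:reshape} describes the reshaped obstacles, and Section \ref{sec:control} recalls the controller and presents the main inequality. The theorem is stated in Section \ref{sec:stability}, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

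\section{Notations and Preliminaries}\label{sec:prelim}
\subsection{Notations}
The closed and open disks of radius $r$ about $\p\in\mathbb{R}^2$ are $\B_r(\p)$ and $\B_r^\circ(\p)$. The segment from $\p$ to $\q$ is $\mathcal{L}_s(\p,\q)$, and $\measuredangle(\p,\q)$ is the counter-clockwise angle from $\p$ to $\q$. We write $\overline{\mathcal{S}}$ for the closure of a set $\mathcal{S}$ and $d(\x,\mathcal{S})$ for the distance from $\x$ to it. Dilation and erosion are $\mathcal{S}\oplus\mathcal{T}=\{\mathbf{s}+\mathbf{t}\mid\mathbf{s}\in\mathcal{S},\mathbf{t}\in\mathcal{T}\}$ and $\mathcal{S}\ominus\mathcal{T}=\{\x\mid\x+\mathcal{T}\subset\mathcal{S}\}$. The set $\mathcal{S}\oplus\mathcal{T}$ is connected whenever $\mathcal{S}$ and $\mathcal{T}$ are. We abbreviate $\{\x\in\mathbb{R}^2\mid f(\x)<c\}$ to $\{f<c\}$, and similarly for other relations.

\subsection{Tangent cone and normal cone}
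Let $\mathcal{S}$ be closed and $\w\in\mathcal{S}$. The tangent cone at $\w$ consists of the limits of $(\z_k-\w)/t_k$ with $\z_k\in\mathcal{S}$ and $t_k\to0^+$. The normal cone $\mathbf{N}_{\mathcal{S}}(\w)$ consists of the vectors whose inner product with every such limit is non-positive.

\subsection{Planar curves}\label{sec:curves}
We use two textbook facts. First, a compact level set of a $C^1$ function on an open subset of $\mathbb{R}^2$, on which the gradient does not vanish, is a finite disjoint union of simple closed $C^1$ curves. Second, the complement of a simple closed curve has exactly two connected components, and the curve is the boundary of each (the Jordan curve theorem).

\subsection{Hybrid system framework}
Solutions of a hybrid system with flow set $\F$ and jump set $\J$ are understood as in \cite{goebel}. A solution $\xi(t,j)$ is indexed by the time $t$ and the number of jumps $j$. Between jumps, it is locally absolutely continuous, satisfies the flow equation almost everywhere, and lies in $\F$ at all interior times. Each jump starts from $\J$. On $\F\cap\J$ both behaviors are allowed. A solution is \textit{maximal} if it has no proper extension and \textit{complete} if $t+j$ is unbounded on its domain. A set is \textit{forward invariant} if all maximal solutions starting in it are complete and remain in it.

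\section{Problem Formulation}\label{sec:problem}
The workspace $\W\subset\mathbb{R}^2$ is compact. The closed set $\OW$ is the union of finitely many compact obstacles and of the complement of the interior of $\W$. The center of the robot obeys $\dot\x=\mathbf{u}$. It must converge to the target $\zero$ while staying at least $r_a>0$ away from $\OW$.

Fix $\alpha>r_a$. As in \cite[Remark 2]{source}, the dilated obstacles and the eroded free space are
\begin{equation}
\U:=\OW\oplus\B_\alpha^\circ(\zero),\qquad \W_\alpha:=\mathbb{R}^2\setminus\U.
\end{equation}
Thus $\U$ is open and $\W_\alpha$ is compact.

\begin{assumption}\label{ass:connected}
The set $\W_\alpha$ is non-empty and connected, and $d(\zero,\W_\alpha)<\alpha-r_a$.
\end{assumption}

\begin{assumption}\label{ass:ball}
If $\w\in\partial\W_\alpha$ and $\boldsymbol{\nu}\in\mathbf{N}_{\W_\alpha}(\w)$ is a unit vector, then $\B_\alpha^\circ(\w+\alpha\boldsymbol{\nu})\cap\W_\alpha=\emptyset$.
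\end{assumption}

Both assumptions are part of the hypotheses of \cite[Theorem 1]{source}. That theorem requires $\alpha$ to have the two properties listed in \cite[Lemma 5]{source}, which give Assumption \ref{ass:connected}, and to satisfy \cite[Assumption 2]{source}, which is Assumption \ref{ass:ball}. We need nothing else about the environment.

\section{Obstacle Reshaping}\label{sec:reshape}
The modified obstacle region, denoted by $\OW^M$ in \cite{source}, is the closed set
\begin{equation}\label{eq:M}
\M:=\U\ominus\B_\alpha^\circ(\zero)=\{\x\mid d(\x,\W_\alpha)\geq\alpha\}.
\end{equation}
It satisfies $\OW\subset\M\subset\U$. Let $\U_i$ be the connected components of $\U$, which are open. The individual modified obstacles are the sets $\M_i:=\M\cap\U_i$. Each is closed, since it is obtained by removing the other components from $\M$.

\begin{remark}
In \cite{source}, the obstacles, each understood to be connected, are grouped into clusters $\mathcal{O}_{i,\alpha}$ linked by chains of gaps narrower than $2\alpha$. The dilations of these clusters by $\B_\alpha^\circ(\zero)$ are exactly the components $\U_i$. A disk contained in $\U$ lies in one component, so the erosion of $\U_i$ is $\M\cap\U_i$. Hence the $\M_i$ are the sets $\mathcal{O}_{i,\alpha}^M$ of \cite{source}.
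\end{remark}

Define
\begin{equation}
\rho:=d(\cdot,\M),\quad \rho_i:=d(\cdot,\M_i),\quad \V:=\{\rho\geq r_a\}.
\end{equation}
The modified free workspace $\V$ is compact, and its points are safe because $\OW\subset\M$. By \eqref{eq:M} and Assumption \ref{ass:connected},
\begin{equation}\label{eq:origin}
\rho_i(\zero)\geq\rho(\zero)\geq\alpha-d(\zero,\W_\alpha)>r_a.
\end{equation}

The next two lemmas are of a classical kind, and we include their short proofs. For the first, compare \cite[Theorem 4.8]{federer} and the two-sided ball condition in \cite{lewicka}. The second reflects the principle that a connected planar set with connected complement has connected boundary; see, \textit{e.g.}, \cite[Lemma 1.3]{izzo}.

\begin{lemma}\label{lem:distance}
Under Assumptions \ref{ass:connected} and \ref{ass:ball}, the following hold:
\begin{enumerate}
\item Each $\x\in\U$ has a unique closest point $\Pi(\x)$ in $\M$, and $\Pi$ is continuous. On $\U\setminus\M$, the function $\rho$ is $C^1$ with unit gradient $\n(\x):=(\x-\Pi(\x))/\rho(\x)$, and
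\begin{gather}
\rho(\x)=\alpha-d(\x,\W_\alpha),\label{eq:dual}\\
\rho(\Pi(\x)+t\n(\x))=t\quad\text{for all }t\in[0,\alpha].\label{eq:ray}
\end{gather}
\item Each $\M_i$ is non-empty and connected, $\U_i=\{\rho_i<\alpha\}$, and $\rho=\rho_i$ on $\U_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:distance}.
\end{proof}

\begin{lemma}\label{lem:curve}
Under Assumptions \ref{ass:connected} and \ref{ass:ball}, for every $i$ and $\beta\in(0,\alpha)$, the set $\{\rho_i=\beta\}$ is a single simple closed $C^1$ curve.
\end{lemma}
\begin{proof}
See Appendix \ref{app:curve}.
\end{proof}

\section{Hybrid Control for Obstacle Avoidance}\label{sec:control}
We recall the controller of \cite[Section V]{source}, writing its sets in terms of $\rho$ and $\rho_i$. This is only a change of notation: by Lemma \ref{lem:distance}, for $t\in(0,\alpha)$ the dilated set $\M\oplus\B_t(\zero)=\{\rho\leq t\}$ has interior $\{\rho<t\}$, and likewise for $\M_i$.

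\subsection{Hybrid control design}
The state is $\xi=(\x,\h,m)\in\K:=\V\times\V\times\{-1,0,1\}$, where $\h$ is the \textit{hit point}. The value $m=0$ is the \textit{move-to-target} mode, and $m=\pm1$ is the \textit{obstacle-avoidance} mode. During flows, $\h$ and $m$ are constant and
\begin{equation}\label{eq:flow}
\dot\x=\begin{cases}
-\kappa_s\x, & m=0,\\[2pt]
\kappa_r\begin{bmatrix}0&m\\-m&0\end{bmatrix}\n(\x), & m=\pm1,
\end{cases}
\end{equation}
with $\kappa_s,\kappa_r>0$. The remaining parameters satisfy
\begin{equation}\label{eq:parameters}
\begin{gathered}
0\leq\gamma_s<\gamma<\alpha-r_a,\qquad 0<\delta<\rho(\zero)-r_a,\\
0<\epsilon\leq\epsilon_h:=\sqrt{\rho(\zero)^2-r_a^2}-(\rho(\zero)-r_a).
\end{gathered}
\end{equation}
These are the full ranges allowed in \cite{source}.

\subsection{Geometric construction of the flow and jump sets}
Let $\N:=\{r_a\leq\rho\leq r_a+\gamma\}$, a compact subset of $\U\setminus\M$. We call $\x\in\N\cap\U_i$ \textit{blocked} if $\mathcal{L}_s(\x,\zero)$ meets $\{\rho_i<r_a\}$. The \textit{landing} region $\R_l$, the \textit{exit} region $\R_e$ and the three parts of the latter are
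\begin{align*}
\R_l&:=\{\x\in\N\mid\x\text{ is blocked},\ \x^\top\n(\x)\geq0\},\\
\R_e&:=\overline{\N\setminus\R_l},\\
\R_a&:=\textstyle\bigcup_i\{\x\in\R_e\mid\mathcal{L}_s(\x,\zero)\cap\{\rho_i<r_a\}=\emptyset\},\\
\R_1&:=\{\x\in\R_e\setminus\R_a\mid\measuredangle(\x,\n(\x))\in[\pi,2\pi]\},\\
\R_{-1}&:=\{\x\in\R_e\setminus\R_a\mid\measuredangle(\x,\n(\x))\in[0,\pi]\}.
\end{align*}
The subdivision of $\R_e$ enters the proof only through two immediate properties:
\begin{itemize}
\item[(a)] $\N=\R_l\cup\R_a\cup\R_1\cup\R_{-1}$;
\item[(b)] a point of $\N$ that is not blocked lies in $\R_a$ and outside $\R_l\cup\R_1\cup\R_{-1}$.
\end{itemize}
Both remain true if $\R_a$ tests only the nearest modified obstacle, as in the verbal description in \cite{source}.

For $m=0$, the flow and jump sets for $\x$ are
\begin{equation}\label{eq:sets0}
\begin{aligned}
\F_0^{\W}&:=\{\rho\geq r_a+\gamma_s\}\cup\R_e,\\
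\J_0^{\W}&:=\{\rho\leq r_a+\gamma_s\}\cap\R_l.
\end{aligned}
\end{equation}
For $m=\pm1$, they depend on $\h$ and are given by
\begin{equation}\label{eq:sets1}
\begin{aligned}
\ER_m^{\h}&:=\{\x\in\overline{\R_m\cup\R_a}\mid\norm{\x}\leq\norm{\h}-\epsilon\},\\
\F_m^{\W}&:=\R_l\cup\overline{\R_{-m}}\cup\overline{(\R_m\cup\R_a)\setminus\ER_m^{\h}},\\
\J_m^{\W}&:=\{\rho\geq r_a+\gamma\}\cup\ER_m^{\h}\cup\B_\delta(\zero).
\end{aligned}
\end{equation}
Set $\F:=\{\xi\in\K\mid\x\in\F_m^{\W}\}$ and $\J:=\{\xi\in\K\mid\x\in\J_m^{\W}\}$. Property (a) gives $\F\cup\J=\K$.

The following inequality is the core of the proof.

\begin{lemma}\label{lem:blocked}
Under Assumptions \ref{ass:connected} and \ref{ass:ball}, every blocked point $\x\in\N\cap\U_i$ satisfies
\begin{equation}\label{eq:key}
\norm{\x}>(\rho_i(\zero)-r_a)+(\rho(\x)-r_a)+\epsilon_h.
\end{equation}
In particular, if \eqref{eq:parameters} holds, then $\norm{\x}>\delta+\epsilon$.
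\end{lemma}
\begin{proof}
See Appendix \ref{app:blocked}.
\end{proof}

\subsection{Update law}
A jump from $\xi\in\J$ leaves $\x$ unchanged and sets
\begin{equation}\label{eq:jump}
(\h^+,m^+)\in\begin{cases}
\{(\x,1),(\x,-1)\}, & m=0,\\
\{(\h,0)\}, & m=\pm1.
\end{cases}
\end{equation}

\section{Stability Analysis}\label{sec:stability}
The closed-loop system flows by \eqref{eq:flow} on $\F$ and jumps by \eqref{eq:jump} on $\J$. The target set is $\mathcal{A}:=\{\zero\}\times\V\times\{-1,0,1\}$, and the distance from $\xi\in\K$ to $\mathcal{A}$ is $\norm{\x}$. We first show that an avoidance maneuver that begins at a hit point must end, and that it ends closer to the target.

\begin{lemma}\label{lem:exit}
Let Assumptions \ref{ass:connected} and \ref{ass:ball} and \eqref{eq:parameters} hold, and let $\h\in\J_0^{\W}$ and $m=\pm1$. A solution starting at $(\h,\h,m)$ cannot flow forever without jumping, and its first jump can occur only where $\norm{\x}\leq\norm{\h}-\epsilon$.
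\end{lemma}
\begin{proof}
See Appendix \ref{app:exit}.
\end{proof}

We can now state \cite[Theorem 1]{source}, to which we add a bound on the number of jumps.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:connected} and \ref{ass:ball} hold, and let the parameters satisfy \eqref{eq:parameters}. Then, for the closed-loop system,
\begin{itemize}
\item[i)] $\K$ is forward invariant;
\item[ii)] $\mathcal{A}$ is stable and attractive from $\V\times\V\times\{0\}$: every maximal solution starting there satisfies $\x\to\zero$, and if $\norm{\x(0,0)}\leq\delta$, then $\x(t,j)=e^{-\kappa_st}\x(0,0)$;
\item[iii)] every solution has finitely many jumps, and at most $2\norm{\x(0,0)}/\epsilon$ of them if $m(0,0)=0$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The stability argument in \cite{source} also considers solutions that start near the target with $m=\pm1$, and treats the jump from $\B_\delta(\zero)$ as compulsory. The next statement covers these solutions and shows exactly when that convention is needed.

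\begin{proposition}\label{prop:modes}
Under the hypotheses of Theorem \ref{thm:main}, if jumps take priority over flows for $\x\in\B_\delta(\zero)$, then $\mathcal{A}$ is stable with respect to all initial conditions in $\K$. Without this priority, the same conclusion holds if and only if $\rho(\zero)>r_a+\gamma$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:modes}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Under the hypotheses of \cite{source}, convergence of its hybrid controller from the \textit{move-to-target} mode comes down to two facts. The level set followed by the robot is one closed curve, and every blocked location obeys \eqref{eq:key}. Together they force the robot to leave each obstacle within one lap, at least $\epsilon$ closer to the target than where it arrived. The proof of \eqref{eq:key} does not depend on the dimension, whereas the traversal of a whole level set is specific to the plane.

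\appendix
\subsection{Proof of Lemma \ref{lem:distance}}\label{app:distance}
1) Let $\x\in\U\setminus\M$ and let $\w$ be a point of $\W_\alpha$ closest to $\x$. Then $\w\in\partial\W_\alpha$ and $0<\norm{\x-\w}<\alpha$. For $\z\in\W_\alpha$, expanding $\norm{\x-\z}^2\geq\norm{\x-\w}^2$ gives $2(\x-\w)^\top(\z-\w)\leq\norm{\z-\w}^2$. Hence $\boldsymbol{\nu}:=(\x-\w)/\norm{\x-\w}$ lies in $\mathbf{N}_{\W_\alpha}(\w)$, and Assumption \ref{ass:ball} says that $\q:=\w+\alpha\boldsymbol{\nu}$ belongs to $\M$. All of $\M$ is at least $\alpha$ away from $\w$, so
\begin{equation}\label{eq:sandwich}
\alpha-\norm{\z-\w}\leq\rho(\z)\leq\norm{\z-\q}\quad\text{for all }\z\in\mathbb{R}^2.
\end{equation}
The two bounds agree on $\mathcal{L}_s(\q,\w)$, which contains $\x$. This gives \eqref{eq:dual}. If $\q'\in\M$ is closest to $\x$, then
\[
\alpha\leq\norm{\w-\q'}\leq\norm{\w-\x}+\norm{\x-\q'}=\alpha,
\]
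which forces $\q'=\q$. Thus $\Pi(\x)=\q$ and $\n(\x)=-\boldsymbol{\nu}$, and \eqref{eq:ray} is \eqref{eq:sandwich} restricted to the segment. Both bounds in \eqref{eq:sandwich} have gradient $-\boldsymbol{\nu}$ at $\x$, so $\rho$ is differentiable at $\x$ with gradient $\n(\x)$.

On $\M$ we have $\Pi(\x)=\x$. If $\x_k\to\x$ in $\U$, every cluster point of the bounded sequence $\Pi(\x_k)$ is a point of $\M$ closest to $\x$, and so equals $\Pi(\x)$. Hence $\Pi$ and $\n$ are continuous.

2) For $\q\in\M$, the disk $\B_\alpha^\circ(\q)$ lies in $\U$, and hence in the component containing $\q$. This shows that $\{\rho_i<\alpha\}\subset\U_i$. If $\x\in\U_i$, then $\rho(\x)<\alpha$ by part 1, and the same observation with $\q=\Pi(\x)$ gives $\Pi(\x)\in\M_i$. Therefore $\rho_i=\rho<\alpha$ on $\U_i$, and $\M_i=\Pi(\U_i)$ is non-empty and connected.

\subsection{Proof of Lemma \ref{lem:curve}}\label{app:curve}
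The closed set $\Gamma:=\{\rho_i=\beta\}$ is non-empty, since $\rho_i=0$ on $\M_i$ and $\rho_i\geq\alpha$ on $\W_\alpha$. It lies in the bounded open set $\U_i\setminus\M$, where $\rho_i=\rho$ is $C^1$ with unit gradient. By Section \ref{sec:curves}, it is a finite disjoint union of simple closed $C^1$ curves. Let $\Gamma'$ be one of them. The sets
\begin{align*}
\mathcal{P}&:=\{\rho_i<\beta\}=\M_i\oplus\B_\beta^\circ(\zero),\\
\mathcal{Q}&:=\{\rho>\beta\}=\W_\alpha\oplus\B_{\alpha-\beta}^\circ(\zero),
\end{align*}
where the last equality follows from \eqref{eq:dual}, are connected and do not meet $\Gamma$. So each lies in one component of $\mathbb{R}^2\setminus\Gamma'$.

A small disk about a point of $\Gamma'$ is contained in $\mathcal{P}\cup\Gamma'\cup\mathcal{Q}$, and by the Jordan curve theorem it meets both components. Hence $\mathcal{P}$ and $\mathcal{Q}$ lie in different components, and $\overline{\mathcal{P}}\cap\overline{\mathcal{Q}}\subset\Gamma'$. Since the gradient does not vanish on $\Gamma$, we also have $\Gamma\subset\overline{\mathcal{P}}\cap\overline{\mathcal{Q}}$. Thus $\Gamma=\Gamma'$.

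\subsection{Proof of Lemma \ref{lem:blocked}}\label{app:blocked}
Since $\x$ is blocked, some $\mathbf{a}\in\M_i$ is at a distance $s<r_a$ from $\mathcal{L}_s(\x,\zero)$. Both endpoints are at least $r_a$ away from $\mathbf{a}$. The point of the segment closest to $\mathbf{a}$ is therefore not an endpoint, so it is the foot of the perpendicular from $\mathbf{a}$. By Pythagoras' theorem,
\begin{align*}
\norm{\x}&=\sqrt{\norm{\mathbf{a}}^2-s^2}+\sqrt{\norm{\mathbf{a}-\x}^2-s^2}\\
&>\sqrt{\rho_i(\zero)^2-r_a^2}+\sqrt{\rho(\x)^2-r_a^2}.
\end{align*}
The function $g(t):=\sqrt{t^2-r_a^2}-(t-r_a)$ is increasing on $[r_a,\infty)$, with $g(r_a)=0$ and $g(\rho(\zero))=\epsilon_h$. In view of \eqref{eq:origin}, the last two square roots are at least $\rho_i(\zero)-r_a+\epsilon_h$ and $\rho(\x)-r_a$, respectively. This proves \eqref{eq:key}. The final claim follows because $\rho_i(\zero)-r_a>\delta$ and $\epsilon_h\geq\epsilon$.

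\subsection{Proof of Lemma \ref{lem:exit}}\label{app:exit}
Let $\h\in\U_i$, $\beta:=\rho(\h)\in[r_a,r_a+\gamma_s]$ and $\Gamma:=\{\rho_i=\beta\}$. The vector field \eqref{eq:flow} is continuous on $\N$, is orthogonal to $\nabla\rho$, and has norm $\kappa_r$. By Lemma \ref{lem:curve}, as long as the solution flows, $\x$ runs around the closed curve $\Gamma$ at constant speed in a fixed direction. For the first claim it thus suffices to find a point of $\Gamma$ outside $\F_m^{\W}$.

Let $\q$ be a point of $\M_i$ closest to $\zero$, and put
\[
D:=\rho_i(\zero)=\norm{\q},\qquad \p:=(1-\beta/D)\,\q.
\]
Then $\p\in\Gamma$. Indeed, $\rho_i(\p)\leq\norm{\p-\q}=\beta$. If $\beta\leq D$, then $\rho_i(\p)\geq D-\norm{\p}=\beta$. If $\beta>D$, then $\zero\in\U_i\setminus\M$ and $\p=\Pi(\zero)+\beta\n(\zero)$, so $\rho_i(\p)\geq\rho(\p)=\beta$ by \eqref{eq:ray}. Moreover,
\begin{equation}\label{eq:p}
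\norm{\p}=|D-\beta|\leq(D-r_a)+(\beta-r_a).
\end{equation}

We now use Lemma \ref{lem:blocked} twice. Since $\h$ is blocked, \eqref{eq:key} and \eqref{eq:p} give $\norm{\p}<\norm{\h}-\epsilon$. Also, by \eqref{eq:p}, inequality \eqref{eq:key} fails at $\p$ with a margin of at least $\epsilon_h>0$, so it fails near $\p$. Hence all $\x\in\N$ near $\p$ are unblocked and satisfy $\norm{\x}<\norm{\h}-\epsilon$. By property (b), they lie in $\ER_m^{\h}$ and outside $\R_l\cup\R_{-m}$. By \eqref{eq:sets1}, $\p\notin\F_m^{\W}$, so the flow lasts at most one lap.

Since $\beta<r_a+\gamma$, a jump from $\Gamma$ requires $\x\in\ER_m^{\h}$ or $\x\in\B_\delta(\zero)$. In the first case $\norm{\x}\leq\norm{\h}-\epsilon$ by definition. In the second, $\norm{\x}\leq\delta<\norm{\h}-\epsilon$ by Lemma \ref{lem:blocked}.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\textbf{Forward invariance:} We first check that from each $\xi\in\K\setminus\J$ one can flow for a positive time within $\K\setminus\J\subset\F$. For $m=\pm1$, we have $\x\in\N$ and $\J_m^{\W}$ is closed, so it suffices to follow the level curve through $\x$. For $m=0$, consider $\x(t)=e^{-\kappa_st}\x$ for small $t\geq0$. Since $\x\notin\J_0^{\W}$, one of the following applies:
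\begin{itemize}
\item $\rho(\x)>r_a+\gamma_s$. This inequality persists.
\item $\x\in\N$ and $\x^\top\n(\x)<0$. This inequality persists, and it makes $\rho(\x(t))$ increase.
\item $\x\in\N\cap\U_i$ is not blocked. Then $\x(t)\in\U_i$, and $\rho_i\geq r_a$ on $\mathcal{L}_s(\x(t),\zero)\subset\mathcal{L}_s(\x,\zero)$.
\end{itemize}
In each case $\x(t)\in\V\setminus\J_0^{\W}$, as required.

Solutions remain in $\K$, because $\K$ is closed and contains $\F$ and the image of $\J$ under \eqref{eq:jump}. The speed is bounded, so a solution with bounded domain has a terminal value or limit in $\K$. From there it can be extended by a jump or by the flow just constructed. Hence maximal solutions are complete.

\textbf{Number of jumps:} Let $m(0,0)=0$. The jumps alternately enter and leave the \textit{obstacle-avoidance} mode. Let $\h_1,\h_2,\ldots\in\J_0^{\W}$ be the successive hit points. The norm of $\x$ does not increase while $m=0$, so Lemmas \ref{lem:blocked} and \ref{lem:exit} give
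\[
\epsilon<\norm{\h_k}\leq\norm{\x(0,0)}-(k-1)\epsilon.
\]
There are therefore at most $\norm{\x(0,0)}/\epsilon$ hit points, and at most twice as many jumps. A solution with $m(0,0)=\pm1$ either never jumps or has $m=0$ after its first jump, so it too has finitely many jumps.

\textbf{Attractivity:} A maximal solution with $m(0,0)=0$ is complete and has finitely many jumps, so its last flow interval is unbounded. By Lemma \ref{lem:exit}, $m=0$ on that interval. There $\dot\x=-\kappa_s\x$, and so $\x\to\zero$.

\textbf{Stability:} By Lemma \ref{lem:blocked}, $\B_\delta(\zero)$ does not meet $\J_0^{\W}$. A solution starting in this disk with $m=0$ therefore never jumps, and $\x(t,0)=e^{-\kappa_st}\x(0,0)$.

\subsection{Proof of Proposition \ref{prop:modes}}\label{app:modes}
Consider a solution with $m(0,0)=\pm1$ and $\norm{\x(0,0)}\leq\delta$. If it begins with a jump, then $\norm{\x}$ never increases, by Theorem \ref{thm:main}. It must begin with a jump if jumps have priority. The same is true if $\rho(\zero)>r_a+\gamma$ and $\norm{\x(0,0)}$ is small, since then $\x(0,0)\notin\N\supset\F_m^{\W}$. This proves stability in both situations.

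Now suppose that $\rho(\zero)\leq r_a+\gamma$ and that jumps have no priority. For $\h=\zero$, the set $\ER_1^{\h}$ is empty, so $\F_1^{\W}=\N$ by property (a). Hence one solution from $(\zero,\zero,1)\in\mathcal{A}$ runs forever around the level curve through the origin. It leaves $\mathcal{A}$, so $\mathcal{A}$ is not stable with respect to all initial conditions in $\K$.

\end{document}
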